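# Task Competition: Minimax Rates When No Hypothesis Is Best for All Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

Ramesh and Chaudhari bounded the excess risk on a target task of one model fitted to several related tasks, whose optimal hypotheses may differ. We determine the minimax rate in their setting, in the worst case over classes of VC-dimension $D$. For $n\le e^{O(D)}$ tasks our formula is sharp up to constant factors, for arbitrary sample sizes, transfer exponents and amounts of competition. It improves their bound for every choice of the number of pooled tasks. It also shows that exponentially many closely related tasks can be worth no more than one. Beyond this range a new learner beats both pooling and isolated training. With $m$ samples per task and $\log n\le m$, the rate $\sqrt{D/m}$ becomes $D/\sqrt{m\log n}$, up to a factor subpolynomial in $(\log n)/D$. We prove a matching lower bound when $D\gtrsim\log\log n$.

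## 1 Introduction

Two tasks can each be an excellent guide to a third and still disagree with each other. A model trained on both must compromise, and the compromise may be poor on the third task. The task competition theorem of Ramesh and Chaudhari (2021) gives an upper bound in this situation. It does not say whether the loss is unavoidable. The sharpest multi-task result known to us, due to Hanneke and Kpotufe (2022), gives minimax rates up to logarithms, but assumes that one hypothesis is optimal for every task. That assumption excludes competition. We remove it, and make three contributions.

**1. A sharp task competition theorem.** We give an explicit rate, attained by a weighted empirical risk minimizer, and prove that no learner improves on it by more than a constant when $n\le e^{O(D)}$ (Theorem 1). For tasks with a common optimum and no noise condition, this also removes the logarithmic gaps in the known rate.

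**2. A learner for very many tasks.** We train one model per task and select among them using a split of the data. When $\log n\gg D$, the selected model beats the usual VC rate on its own task, however strongly the tasks compete (Theorem 2).

**3. The number of tasks needed to overcome competition.** We show that this learner has the optimal exponent (Theorem 3). **Gaining a factor $s$ over isolated training takes $\exp(Ds^{2+o(1)})$ competing tasks**, whereas about $s^2$ tasks suffice under a common optimum.

## 2 A minimax analysis of learning from competing tasks

We first set up the problem, then recall the existing bound, and finally state its sharp form. All proofs are in Appendix A.

### 2.1 Problem formulation

Let $H$ be a class of $\{\pm1\}$-valued classifiers with VC-dimension at most $D\ge1$. The learner receives $m_i\ge0$ independent samples from each of the tasks $P_1,\dots,P_n$. The target is $P_1$, and the other tasks are sources. Write $e_i(h)$ for the 0–1 risk, $\hat e_i(h)$ for its empirical version, $h_i^*$ for a minimizer of $e_i$ in $H$, and $\mathcal E_i(h)=e_i(h)-e_i(h_i^*)$. We assume that minimizers exist and that suprema are measurable. The letter $C$ denotes universal constants, and $C_\eta$ denotes constants depending only on $\eta$.

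Fix $c\ge1$, exponents $\rho_i\ge1$, and numbers $b_i,\lambda_i\in[0,1]$ with $b_1=0$ and $\rho_1=1$. The tasks are *admissible* if the $h_i^*$ and some $h^\circ\in H$ can be chosen so that, for all $i$ and all $h\in H$,

$$
e_1(h)-e_1(h_i^*)\le c\,\mathcal E_i(h)^{1/\rho_i},\qquad \mathcal E_1(h_i^*)\le b_i,\qquad \mathcal E_i(h^\circ)\le\lambda_i. \tag{1}
$$

The first condition is the relatedness assumption of Ramesh and Chaudhari. The other two only name quantities. The *offset* $b_i$ bounds what the target loses by using the optimum of task $i$. The *competition* $\lambda_i$ bounds what task $i$ loses by accepting a common compromise. Taking $\lambda_i=1$ imposes no restriction, and taking all $b_i=\lambda_i=0$ gives the common-optimum setting.

Let $\mathcal R(H)$ be the infimum of all $\epsilon$ for which some learner has $\mathbb P(\mathcal E_1(\hat h)>\epsilon)\le1/5$ on every admissible collection of tasks. The learner may know the parameters, use randomness, and output classifiers outside $H$. Let $\mathcal R_D$ be the supremum of $\mathcal R(H)$ over classes of VC-dimension at most $D$.

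### 2.2 The existing bound

Suppose $m_i=m$, order the tasks by $\rho_i$, and let $\hat h^k$ minimize the average empirical risk $\hat e$ of the first $k$ tasks. With bars denoting averages over these tasks, the theorem of Ramesh and Chaudhari says that with probability $1-\delta$,

$$
\mathcal E_1(\hat h^k)\le\bar b+c\Big(\hat e(\hat h^k)+C\sqrt{\tfrac{D+\log(1/\delta)}{km}}\Big)^{1/\rho_k}. \tag{2}
$$

Their statement has $c/k$ in place of $c$, but their argument gives (2). The extra factor cannot be kept. For $k$ identical tasks it would give excess risk $O(1/k)$, below the classical lower bound of order $\sqrt{D/(km)}$.

### 2.3 Pooling or isolating is optimal for up to exponentially many tasks

Put $g_1(\epsilon)=\epsilon$ and $g_i(\epsilon)=((\epsilon-b_i)_+/c)^{\rho_i}$ for $i\ge2$. By (1), a hypothesis with target excess risk at least $\epsilon$ has excess risk at least $g_i(\epsilon)$ on task $i$. Define

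$$
I(\epsilon)=\sum_{i=1}^n m_i\big(g_i(\epsilon)-\lambda_i\big)_+^2+\max_{i\le n}m_i\,g_i(\epsilon)^2,\qquad
\epsilon_*(t)=\max\{\epsilon\in[0,1]:I(\epsilon)\le t\}.
$$

The sum measures the evidence against such a hypothesis that can be pooled. The maximum measures the evidence in the best single task. Throughout, let

$$K=\lceil 1+(\log n)/D\rceil .$$

**Theorem 1 (Task competition, sharp form).** There is a universal $C_0\ge1$ for which the following holds, for all values of the parameters.

(a) Let $\delta\in(0,1)$ and $t=C_0(D+\log(1/\delta))$. For every $H$, a weighted empirical risk minimizer $\hat h$, with weights depending only on the parameters, satisfies with probability at least $1-\delta$

$$\mathcal E_1(\hat h)\le\epsilon_*(t)\le\sqrt{t/D}\;\epsilon_*(D).$$

(b) If $D\ge11$, then

$$\frac{\epsilon_*(D)}{CK^2}\le\mathcal R_D\le C\,\epsilon_*(D).$$

In particular, $\mathcal R_D\asymp\epsilon_*(D)$ whenever $\log n=O(D)$.

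**Remark 1 (Competition replaces the training error).** In the setting of (2), for every $k$,

$$
\epsilon_*(t)\le\bar b+c\Big(\bar\lambda+\sqrt{t/(km)}\Big)^{1/\rho_k}. \tag{3}
$$

The right side also bounds $\mathcal E_1(\hat h^k)$ with probability $1-\delta$. Choose $h^\circ$ to minimize the average risk of the first $k$ tasks, and put $\lambda_i=\mathcal E_i(h^\circ)$. Uniform convergence then gives

$$\bar\lambda\le\hat e(\hat h^k)-\frac1k\sum_{i\le k}e_i(h_i^*)+C\sqrt{t/(km)} .$$

So (3) implies (2) up to constants, with the optimal risks of the tasks subtracted from the training error. For identical noisy tasks, (3) tends to zero while (2) does not.

**Remark 2 (Related tasks need not add up).** If all sources have the same parameters $(m,b,\rho,\lambda)$ and $n\ge2$, then

$$
\epsilon_*(D)\asymp\min\Big\{1,\ \sqrt{\tfrac D{m_1}},\ b+c\min\Big(\lambda+\sqrt{\tfrac D{nm}},\ \sqrt{\tfrac Dm}\Big)^{1/\rho}\Big\}.
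$$

Take $b=0$, $c=\rho=1$ and $m_1=m\ge D$, so that $\mathcal E_1\le\mathcal E_i$ for every source. With $\lambda=0$ the rate is $\sqrt{D/(nm)}$. With $\lambda\ge\sqrt{D/m}$ it stays at $\sqrt{D/m}$, even for $e^D$ tasks.

## 3 Lucky Zoo: A learner that selects among isolated models

The factor $K$ in Theorem 1 leaves room for a better learner when $\log n\gg D$. We now give one.

Consider $n\ge2$ tasks with $m\ge2$ samples each. Set $L=\min(\log n,m)$ and $\theta=\theta_0\sqrt{L/m}$, where $\theta_0\le1$ is a small universal constant.

1. Take disjoint subsamples $S_i,S_i'$ of size $\mu=\lfloor m/2\rfloor$ from task $i$.
2. Let $M_i,M_i'$ be the smallest numbers of mistakes achievable in $H$ on $S_i,S_i'$. Let $\hat h_i$ attain $M_i$.
3. Draw an index $\hat\imath$ with probabilities proportional to $W_i=e^{\theta(M_i'-M_i)}$, and output $\hat h_{\hat\imath}$.

The learner favors tasks on which the first subsample was unusually easy to fit. A good hypothesis is much more likely than a bad one to produce such a fit, and the likelihood ratio grows as the event becomes rarer. Having many tasks lets us observe very rare events.

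**Theorem 2 (Selection beats the VC rate).** For arbitrary tasks, with probability at least $1-\delta-4/\sqrt n$,

$$
\mathcal E_{\hat\imath}(\hat h_{\hat\imath})\le\gamma:=C\,\frac{D\log(e+L/D)+\log(1/\delta)}{\sqrt{mL}} .
$$

For admissible tasks, it follows that $\mathcal E_1(\hat h_{\hat\imath})\le\max_i(b_i+c\gamma^{1/\rho_i})$.

The exponent of $L$ cannot be improved.

**Theorem 3 (The rate beyond exponentially many tasks).** Suppose that all sources have parameters $(m,b,\rho)$ and $\lambda_i=1$, and that $D\le\log n\le m$. Put

$$
\Phi(\gamma)=\min\Big\{1,\sqrt{D/m_1},\ b+c\gamma^{1/\rho}\Big\},\qquad\gamma_n=\frac D{\sqrt{m\log n}} .
$$

For every $\eta\in(0,1)$ there is $C_\eta$ such that, if $D\ge C_\eta\log K$, then

$$
\frac{\Phi(\gamma_n)}{C_\eta K^\eta}\le\mathcal R_D\le C(\log K)\,\Phi(\gamma_n).
$$

**Remark 3 (How competing tasks conceal the target).** Both lower bounds treat the target's labels as a secret. Each source draws its own random codeword for this secret, and stores one bit of the codeword in each block of its domain. A hypothesis with the wrong secret must be wrong on many blocks, so the source is closely related to the target. But every short part of the codeword is uniformly distributed, so weak evidence about each bit gives exponentially weak evidence about the secret.

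## 4 Related Work

**Rates under transfer exponents.** Hanneke and Kpotufe (2019, 2024) treat a single source, whose optimum may differ from the target's. Hanneke and Kpotufe (2022) treat many sources with a common optimum. Their lower bound uses a sum of divergences that corresponds to the first term of $I$ when $b_i=\lambda_i=0$. Their results also cover Bernstein noise conditions and hold class by class, which ours do not. Hanneke and Xu (2026) keep the common optimum and study adaptation to unknown exponents. Chakraborty and Maity (2026) find the oracle rate for parameter estimation from biased sources, where averaging a subset of sources is optimal. Selecting and weighting sources are classical ideas (Crammer et al., 2008; Ben-David et al., 2010), and the proof of Theorem 1(a) is of that kind. The main new arguments are the lower bounds and Theorem 2.

**Techniques.** Codes that combine error correction with secrecy are taken from Decatur, Goldreich and Ron (1997). Bairaktari et al. (2022) use secret sharing for a computational separation in multi-task learning. Moment-matching priors are standard (Lepski et al., 1999). In Lemma 8, forcing a polynomial to grow through repeated sign changes is inspired by Beigel (1994), and passing to square roots of probabilities by the polynomial method of Beals et al. (2001). Hadar and Shayevitz (2019) exploit the most extreme of many observations to estimate a correlation, an idea related to Lucky Zoo.

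## 5 Discussion

Task competition limits every learner. For up to $e^{O(D)}$ tasks, a source adds to the pooled evidence only the part of its signal that exceeds its competition. Beyond that point further gains are possible, at a scale of $\sqrt{(\log n)/D}$.

Some gaps remain. For $\log n\gg D$, we identify the exponent only under the assumptions of Theorem 3. For general parameters in that range, our bounds differ by a factor of order $K^2$. The learner of Theorem 1 needs the parameters, although $\hat h^k$ attains (3) from the ordering alone and Lucky Zoo needs none of them.

## Appendix A: Proofs

We use two standard facts about classes of VC-dimension at most $D$. In both, $\alpha\in(0,1]$.

**(F1)** Under any probability measure, the class can be partitioned into at most $(C/\alpha)^D$ cells, within which any two hypotheses disagree with probability at most $\alpha$ (Haussler, 1995).

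**(F2)** Let $\mathcal F$ consist of differences between the loss of a fixed hypothesis and the losses of other hypotheses, with $\mathbb Ef^2\le3\alpha$ for all $f\in\mathcal F$. Put $D'=D\log(e/\alpha)$. For $\mu$ i.i.d. samples $z_j$ and any $x>0$, with probability at least $1-e^{-x}$,

$$\sup_{f\in\mathcal F}\Big|\sum_j(f(z_j)-\mathbb Ef)\Big|\le C\big(\sqrt{\mu\alpha(D'+x)}+D'+x\big).$$

This is the local maximal inequality of van der Vaart and Wellner (2011), combined with the concentration inequality of Bousquet (2002).

### A.1 Proof of Theorem 1(a) and of (3)

Each $g_i$ is convex and nondecreasing, with $g_i(0)=0$. Hence, for $s\in[0,1]$,

$$g_i(s\epsilon)\le s\,g_i(\epsilon),\qquad I(s\epsilon)\le s^2I(\epsilon).$$

This gives $\epsilon_*(t)\le\sqrt{t/D}\,\epsilon_*(D)$.

Take weights $w_i\ge0$ with $\sigma^2=\sum_im_iw_i^2>0$, and let $\hat h_w$ minimize $\sum_im_iw_i\hat e_i$. Apply symmetrization and Dudley's bound, using (F1) for the measure that gives mass $w_i^2/\sigma^2$ to each sample of task $i$. This yields

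$$\mathbb E\sup_h\Big|\sum_im_iw_i(\hat e_i(h)-e_i(h))\Big|\le C\sigma\sqrt D .$$

By McDiarmid's inequality, for $C_0$ large enough and any fixed $h'\in H$, with probability at least $1-\delta$,

$$
\sum_im_iw_i\big(\mathcal E_i(\hat h_w)-\mathcal E_i(h')\big)<\sigma\sqrt{t/2}. \tag{4}
$$

Let $\epsilon=\epsilon_*(t)$. If $\epsilon=1$ there is nothing to prove. Otherwise $I(\epsilon)=t$, and there are two cases.

- The sum in $I(\epsilon)$ is at least $t/2$. Take $w_i=(g_i(\epsilon)-\lambda_i)_+$ and $h'=h^\circ$.
- Some task has $m_ig_i(\epsilon)^2\ge t/2$. Take $w_i=g_i(\epsilon)$, all other weights zero, and $h'=h_i^*$.

In both cases $\sigma^2\ge t/2$. If $\mathcal E_1(\hat h_w)\ge\epsilon$, the left side of (4) is at least $\sigma^2$, a contradiction. This proves (a), and with it the upper bound in (b).

For (3), take $\epsilon\le1$. Since $c\ge1$, Jensen's inequality gives

$$\frac1k\sum_{i\le k}g_i(\epsilon)\ge\big((\epsilon-\bar b)_+/c\big)^{\rho_k}.$$

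If $\epsilon$ exceeds the right side of (3), the average of $g_i(\epsilon)-\lambda_i$ over $i\le k$ therefore exceeds $\sqrt{t/(km)}$. Cauchy–Schwarz gives $I(\epsilon)>t$, which proves (3). The same inequality, with (4) for equal weights on the first $k$ tasks, rules out $\mathcal E_1(\hat h^k)=\epsilon$. ∎

### A.2 Proof of Theorem 2

Fix a task with risk $e$. Let $M_h$ count the mistakes of $h$ on $\mu$ samples, and put

$$Z(h)=\mathbb Ee^{-\theta M_h}=\big(1-(1-e^{-\theta})e(h)\big)^\mu .$$

**Lemma 4.** For $\theta\le\theta_0$ and nonempty $H'\subseteq H$,

$$\mathbb E\sup_{h\in H'}e^{-\theta M_h}\le(e+\theta^2\mu/D)^{CD}\sup_{h\in H'}Z(h).$$

*Proof.* Partition $H'$ by (F1) with $\alpha=\min(1,D/(\theta^2\mu))$. In a given cell, choose $h_0$ with risk within $\theta\alpha$ of the infimum over that cell. For $h$ in the cell, let $f_h=\mathbb 1[h_0(x)\ne y]-\mathbb 1[h(x)\ne y]$.

Tilt the task by the density proportional to $e^{-\theta\mathbb 1[h_0(x)\ne y]}$, and write $\mathbb E'$ for the new expectation. The density lies in $[e^{-\theta},e^\theta]$, so it is within $2\theta$ of one. Thus $\mathbb E'f_h\le3\theta\alpha$ and $\mathbb E'f_h^2\le3\alpha$.

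Let $V$ be the supremum in (F2) under the tilted law. Since $\theta^2\mu\alpha\le D$, for small enough $\theta_0$ we have $\theta V\le CD'+x/2$ with probability at least $1-e^{-x}$. Hence $\mathbb E'e^{\theta V}\le2e^{CD'}$, and

$$
\mathbb E\sup_{\text{cell}}e^{-\theta M_h}=Z(h_0)\,\mathbb E'\exp\Big(\theta\sup_{\text{cell}}\sum_jf_h(z_j)\Big)\le2Z(h_0)\,e^{3D+CD'} .
$$

Summing over the cells proves the lemma. ∎

Call $h$ bad for a task if its excess risk there exceeds $\gamma$. Since $1-e^{-\theta}\ge\theta/2$, a bad $h$ has $Z(h)\le Z(h_i^*)e^{-\theta\mu\gamma/2}$. Also $\mathbb Ee^{-\theta M_i}\ge Z(h_i^*)$, and $M_i'$ is independent of $S_i$. Applying Lemma 4 to the bad hypotheses gives

$$
\mathbb E\big[W_i\mathbb 1[\hat h_i\text{ bad}]\big]\le\kappa\,\mathbb EW_i,\qquad\kappa=(e+L/D)^{CD}e^{-\theta\mu\gamma/2}.
$$

Because $\theta\mu\ge\theta_0\sqrt{mL}/3$, a large enough constant in $\gamma$ makes $\kappa\le\delta/2$.

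The variable $M_i'-M_i$ has mean zero, so $\mathbb EW_i\ge1$. It changes by at most one when one of its $2\mu$ samples changes, so McDiarmid's moment bound gives $\mathbb EW_i^2\le e^{\theta^2\mu}\le\sqrt n$. By Chebyshev's inequality, $\sum_iW_i\ge\frac12\sum_i\mathbb EW_i$ except with probability $4/\sqrt n$. The probability of selecting a bad model is therefore

$$\mathbb E\,\frac{\sum_iW_i\mathbb 1[\hat h_i\text{ bad}]}{\sum_iW_i}\le\frac4{\sqrt n}+2\kappa.\qquad∎$$

### A.3 From hiding one bit to a lower bound

Let $G$ be a class of classifiers on a finite set $X_0$, with a surjection $\chi:G\to\{0,1\}$. A *$(\gamma,m',\tau)$-share*, where $\gamma>0$, is a pair of finitely supported priors $\pi_0,\pi_1$ over tasks on $X_0$ such that:

- for each task in the support of $\pi_z$, every $f\in G$ with $\chi(f)\ne z$ has excess risk at least $\gamma$ within $G$;
- the two mixtures $\int Q^{\otimes m'}d\pi_z(Q)$ are within total variation distance $\tau$.

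We call $\gamma$ the *gap*. The *spread* is the largest excess risk of any $f\in G$ on any task in the two supports.

**Lemma 5.** Let $G$ have VC-dimension at most $d$, let $r\ge1$ be an integer, and put $B=10r$. There is a class $H$ of VC-dimension at most $r+Bd$, shattering points $1,\dots,r$, with the following property. Given a $(\gamma,m',\tau)$-share on $(G,\chi)$ with $\tau\le1$ and $m'\ge\lfloor40m/B\rfloor$, there is for each $s\in\{\pm1\}^r$ a prior over tasks such that:

(i) on each task in its support, every $h$ with $(h(1),\dots,h(r))\ne s$ has excess risk at least $\gamma/20$, and no $h\in H$ has excess risk above the spread;

(ii) the law of $m$ samples from a task drawn from this prior is within total variation $2^B\tau^{B/40}$ of a law that does not depend on $s$.

*Proof.* Identify $s$ with an element of $\mathbb F_2^r$. There is a linear map $z:\mathbb F_2^{4r}\times\mathbb F_2^r\to\mathbb F_2^B$ with two properties:

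- every nonzero input has an image of weight greater than $B/20$;
- for every nonempty $A\subseteq[B]$ with $|A|\le B/20$, the functional $\omega\mapsto\sum_{j\in A}z_j(\omega,0)$ is nonzero.

Indeed, at most $2^{0.3B}=2^{3r}$ vectors have weight at most $B/20$. A random linear map thus fails with probability at most $2^{5r+3r-10r}+2^{3r-4r}<1$.

The domain consists of $[r]$ and $B$ disjoint copies of $X_0$, called blocks. A hypothesis chooses $(\omega,s)$, labels $[r]$ by $s$, and uses on block $j$ any $f_j\in G$ with $\chi(f_j)=z_j(\omega,s)$. A shattered set has at most $d$ points per block, which gives the dimension bound.

Given $s$, draw $\omega$ uniformly, and then draw $Q_j\sim\pi_{z_j(\omega,s)}$ independently. The task picks a uniform block $j$ and samples from $Q_j$. The blockwise optimal classifiers, together with $s$, form a member of $H$. So excess risk in $H$ is the average of the blockwise excess risks. A hypothesis with a different $s$ has the wrong value of $\chi$ on more than $B/20$ blocks. This proves (i).

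For (ii), condition on the block indices of the samples. Write the law of the samples in block $j$, given $z_j$, as $U_j+(-1)^{z_j}V_j$. Here $U_j$ is a probability measure and $\|V_j\|_1\le1$. At most $B/40$ blocks contain more than $m'$ samples, and all others have $\|V_j\|_1\le\tau$. The joint law is

$$
\sum_{A\subseteq[B]}\mathbb E_\omega\big[(-1)^{\sum_{j\in A}z_j(\omega,s)}\big]\bigotimes_{j\in A}V_j\otimes\bigotimes_{j\notin A}U_j .
$$

The term $A=\emptyset$ does not depend on $s$. Terms with $0<|A|\le B/20$ vanish. Every other term has norm at most $\tau^{B/40}$. ∎

**Lemma 6.** Let $H$ be as in Lemma 5 and let $\epsilon\in(0,1/2]$. Put $\gamma_1=\epsilon$ and $\gamma_i=(\epsilon/c)^{\rho_i}$ for $i\ge2$. Suppose the task indices can be divided into three types:

- *open* indices, which include $1$ and together satisfy $\sum m_i\gamma_i^2\le r/800$;
- *idle* indices, which satisfy $b_i\ge\epsilon$;
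- *hidden* indices, each of which has a share on $(G,\chi)$ with gap at least $20\gamma_i$, spread at most $\lambda_i$, $m'\ge\lfloor40m_i/B\rfloor$ and $2^B\tau^{B/40}\le1/(100n)$.

Then $\mathcal R(H)\ge\epsilon/4$.

*Proof.* Draw $s$ uniformly. An open task has $x$ uniform on $[r]$ and $\mathbb E[y\mid x]=\gamma_is_x$. An idle task has $x$ uniform on $[r]$ and fair coins as labels. Hidden tasks are drawn independently given $s$, using Lemma 5.

Let $\Delta(h)$ be the fraction of $[r]$ on which $h$ differs from $s$. Then $\mathcal E_1(h)=\epsilon\Delta(h)$ for every classifier. For open sources $\mathcal E_i=\gamma_i\Delta$, and for hidden sources $\mathcal E_i\ge\gamma_i\mathbb 1[\Delta>0]$ on $H$. In both cases $\mathcal E_1\le c\,\mathcal E_i^{1/\rho_i}$ on $H$, and $\mathcal E_1(h_i^*)=0$. For an idle task every hypothesis is optimal, and we choose $h_i^*$ with $\Delta=1$. Finally, choose $h^\circ$ with $\Delta=0$. All conditions in (1) now hold.

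Flip one bit of $s$. The Kullback–Leibler divergence between the two laws of the open data is at most $4\sum m_i\gamma_i^2/r\le1/200$. By Pinsker's inequality, their total variation distance is at most $0.05$. The hidden data add at most $0.02$. Every learner thus errs on each bit with probability at least $0.45$. Hence $\mathbb E\Delta\ge0.45$, and $\mathbb P(\Delta\ge1/4)\ge0.2/0.75>1/5$. This holds on average over admissible collections, so it holds for one of them. ∎

### A.4 Proof of the lower bound in Theorem 1(b)

**Lemma 7.** Let $G=\{f_0,\dots,f_K\}$ on $X_0=[K]$, where $f_u(x)=+1$ exactly when $x\le u$. Let $\chi(f_u)=u\bmod2$. If $0<2K^2\gamma\le1/2$, then for each $m'$ there is a $(\gamma,m',\tau)$-share with spread at most $2K^2\gamma$ and

$$\tau=\big(2\gamma K^{3/2}\sqrt{m'}\big)^K.$$

*Proof.* Put $a=K\gamma$. For real $u\in[0,K]$, let $Q_u$ have uniform $x$ and $\mathbb E[y\mid x]=a(2u+1-2x)\in[-\frac12,\frac12]$. For integer $u$, the classifier $f_u$ is optimal, and every other threshold has excess risk in $[a/K,2Ka]$. Under $\pi_z$, let $u$ be $\mathrm{Binomial}(K,1/2)$ conditioned to have parity $z$.

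The total variation distance between the mixtures is $2^{-K}$ times the $\ell_1$-norm of the $K$-th finite difference of $u\mapsto Q_u^{\otimes m'}$. It is therefore at most $2^{-K}\sup_u\|\partial_u^KQ_u^{\otimes m'}\|_1$.

Since $Q_u$ is affine in $u$, this derivative has density $K!\sum_{|A|=K}\prod_{j\in A}\xi_j$ with respect to $Q_u^{\otimes m'}$, where $\xi_j$ is the score of sample $j$. The scores are independent and centered, with second moment at most $(4a)^2$. The products are thus orthogonal, and the norm is at most

$$K!\binom{m'}K^{1/2}(4a)^K\le\big(4a\sqrt{Km'}\big)^K.\qquad∎$$

Apply Lemma 5 to this $G$, with $d=1$ and $r=\lfloor D/11\rfloor$, so that $D\le22r=2.2B$. Let $A=C_1K^2$ for a large universal $C_1$. Put $\epsilon=\epsilon_*(D)/(2A)$ and $\bar g_i=g_i(\epsilon_*(D))\le1$.

Declare the indices with $b_i\ge\epsilon$ idle. Every other index satisfies

$$\gamma_i\le g_i(2\epsilon)\le\bar g_i/A .$$

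Among these, declare $i$ open if $i=1$ or $\lambda_i\le\bar g_i/2$. Since $I(\epsilon_*(D))\le D$, the open indices satisfy $\sum m_i\gamma_i^2\le5D/A^2\le r/800$.

The remaining indices are hidden. For each, use Lemma 7 with gap $20\gamma_i$ and $m'=\lfloor40m_i/B\rfloor$. The lemma applies, and the spread is small enough, because

$$40K^2\gamma_i\le\bar g_i/2\le\min(\lambda_i,1/2).$$

Since $m_i\bar g_i^2\le D$, we get $\tau\le(400K^{3/2}/A)^K\le e^{-200K}$. Consequently

$$2^B\tau^{B/40}\le e^{-4KB}\le e^{-KD}\le e^{-11}/n .$$

Lemma 6 gives $\mathcal R_D\ge\epsilon_*(D)/(8A)$. ∎

### A.5 A share with a nearly optimal gap

**Lemma 8.** For $\eta\in(0,1)$ and integers $2\le\ell\le m'$, there is a $(\gamma,m',e^{-\ell})$-share with

$$\log_2|G|\le C_\eta\log\ell,\qquad\gamma\ge\frac{\ell^{-\eta}}{C_\eta\sqrt{m'\ell}} .$$

*Proof.* We build a class on a binary tree. If it had no share, a bounded trigonometric polynomial would detect the bit $\chi$ of the optimal classifier. We then find a random walk along which this polynomial grows beyond its bound.

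**Step 1: Constants.** Define $\nu\in(0,1)$ by $\nu^{-2}=1+\eta/2$. For an integer $N\ge2$, let

$$Z(t)=\sum_{p=1}^N\frac1{|\cos(t+\pi p/N)|},\qquad z_N=\min_tZ(t)\ge N .$$

For a uniform angle $t$, we can write $Z=\sum_{p=0}^{N-1}1/\sin(\pi(p+u)/N)$ with $u$ uniform on $(0,1)$. This shows $z_N\ge(N/\pi)\log N$. The first and last terms sum to at most $N/(2u)+N/(2-2u)$. The sum of the other terms varies with $u$ by at most the total variation of $1/\sin$ on $[\pi/N,\pi-\pi/N]$, which is at most $N$. Hence

$$\frac Z{z_N}\le1+\frac\pi{\log N}\Big(1+\frac1{2u}+\frac1{2-2u}\Big).$$

As $\nu<1$, it follows that $\mathbb E(Z/z_N)^\nu\to1$ when $N\to\infty$. So we can fix $N$, $\kappa>1$ and $R_0\in(0,1]$, depending only on $\eta$, such that

$$
1+\kappa^\nu\,\mathbb E(Z/z_N)^\nu\le2^{1/\nu},\qquad\kappa\sin a\ge a\ \text{ on }[0,R_0]. \tag{5}
$$

**Step 2: The class.** Take a complete binary tree of height $S$, with $8\ell\le2^S<16\ell$. Each internal node owns $N$ coordinates, and each leaf owns one. Let $J$ be the set of all coordinates. For a leaf $w$, let $J(w)$ contain its own coordinate and those of the ancestors at which the path to $w$ turns right.

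Arrange the coordinates in $T=SN+1$ slots. The $p$-th coordinates of all internal nodes of a given depth share a slot, and all leaf coordinates share the last slot. Then $J(w)$ meets each slot at most once.

An input is a slot together with a vector $\xi\in\{\pm1\}^J$. A classifier is a leaf $w$ together with signs $\sigma\in\{\pm1\}^{J(w)}$. It predicts $\sigma_j\xi_j$ if some $j\in J(w)$ lies in the given slot, and $+1$ otherwise. Set $\chi=0$ if the sign on the leaf's own coordinate is $+1$, and $\chi=1$ otherwise. We have $\log_2|G|\le S+T\le C_\eta\log\ell$.

For $a\in\mathbb R^J$, define a task $Q_a$ in which the slot, the label $y$ and the products $y\xi_j$ are all independent. The slot and label are uniform, and $\mathbb E[y\xi_j]=\sin a_j$. The risk of $(w,\sigma)$ is

$$\frac12-\frac1{2T}\sum_{j\in J(w)}\sigma_j\sin a_j .$$

Call $\sum_{j\in J(w)}|\sin a_j|$ the *level* of $w$. Let $\gamma=\beta/(2T)$, where $\beta\in(0,1/6]$ is chosen in Step 6. Let $A_z$ be the set of $a$ for which every classifier with $\chi\ne z$ has excess risk at least $\gamma$. Since $\sin2\beta\ge\beta$, we have:

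$(*)$ If a leaf has maximal level at $a$ and its own coordinate is zero, then changing that coordinate to $2\beta$ gives a point of $A_0$, and changing it to $-2\beta$ gives a point of $A_1$.

**Step 3: A polynomial.** Suppose there is no $(\gamma,m',e^{-\ell})$-share. Then the convex hulls of $\{Q_a^{\otimes m'}:a\in A_z\}$, for $z=0,1$, are at $\ell_1$-distance at least $2e^{-\ell}$. Separate them by a function bounded by one, then subtract a constant and halve. We obtain $\varphi$ with $|\varphi|\le1$ whose mean is at least $e^{-\ell}/2$ on $A_0$ and at most $-e^{-\ell}/2$ on $A_1$.

Write $Q_a^{\otimes m'}=\psi_a^2$ entrywise. Here $\psi_a$ is the tensor product of a fixed real unit vector with $m'$ copies, for each $j$, of

$$\big(\cos(\tfrac\pi4-\tfrac{a_j}2),\ \sin(\tfrac\pi4-\tfrac{a_j}2)\big)=\big(e^{\mathrm ia_j/2}v+e^{-\mathrm ia_j/2}\bar v\big)/\sqrt2,$$

where $v,\bar v$ are fixed orthonormal vectors in $\mathbb C^2$. Thus $\psi_a=\sum_ke^{\mathrm i\langle k,a\rangle/2}\psi^{(k)}$ with orthogonal $\psi^{(k)}$. The weights $\|\psi^{(k)}\|^2$ form the law of a vector whose entries are sums of $m'$ independent signs.

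Let $\tilde\psi_a$ keep only the terms with $\|k\|_\infty\le\Omega$. It is real and has norm at most one. By Hoeffding's inequality, $\|\psi_a-\tilde\psi_a\|^2\le2|J|e^{-\Omega^2/(2m')}$.

Put $\Psi(a)=\langle\varphi,\tilde\psi_a^2\rangle$. All $k_j$ have the parity of $m'$, so $\Psi$ is a real trigonometric polynomial of degree at most $\Omega$ in each variable. It satisfies $|\Psi|\le1$, and it differs from the mean of $\varphi$ by at most $2\|\psi_a-\tilde\psi_a\|$. For a suitable integer $\Omega\le C_\eta\sqrt{m'\ell}$, independent of $\beta$, we therefore have

$$
\Psi\ge e^{-\ell}/4\ \text{ on }A_0,\qquad\Psi\le-e^{-\ell}/4\ \text{ on }A_1. \tag{6}
$$

The maximum principle, applied in each variable, gives $|\Psi(a)|\le\exp(\Omega\sum_j|\operatorname{Im}a_j|)$ for complex $a$.

**Step 4: One random move.** Let $a$ be real, with $\Psi(a)\ne0$, and suppose it vanishes on distinct coordinates $j_1,\dots,j_q$. Given $x>0$ and phases $t_p$, form $a'$ by setting $a'_{j_p}=x/\cos(t+t_p)$, for one uniform angle $t$. We claim that

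$$
\mathbb E\log|\Psi(a')|\ge\log|\Psi(a)|-\Omega xq. \tag{7}
$$

Moreover, if $q=1$ and $\Psi$ vanishes when that coordinate is set to some value in $[-x/3,x/3]$, then $1$ can be added to the right side.

To see this, let $U(\zeta)=(1+\mathrm i\zeta)/(1-\mathrm i\zeta)$ on the unit disc, and put

$$k(\zeta)=\frac{U-1/U}{2\mathrm i}=\frac{2\zeta}{1+\zeta^2},\qquad V(\zeta)=\frac{U+1/U}2 .$$

Both $U$ and $1/U$ have positive real part, so $|\operatorname{Im}k|\le\operatorname{Re}V$. Also $k(0)=0$ and $V(0)=1$. On the circle, away from two poles, $k(e^{\mathrm it})=1/\cos t$ and $\operatorname{Re}V=0$. With $\mathbf e_j$ denoting coordinate vectors, the function

$$
F(\zeta)=\Psi\Big(a+x\sum_pk(e^{\mathrm it_p}\zeta)\,\mathbf e_{j_p}\Big)\exp\Big(-\Omega x\sum_pV(e^{\mathrm it_p}\zeta)\Big)
$$

is therefore analytic and bounded on the disc, with boundary modulus $|\Psi(a')|$. Jensen's inequality for bounded analytic functions gives $\mathbb E\log|F(e^{\mathrm it})|\ge\log|F(0)|$, which is (7). A zero $\zeta_0$ of $F$ adds $\log(1/|\zeta_0|)$ to the right side. Since $k$ maps $[-\frac13,\frac13]$ onto a larger interval, the additional assumption provides a zero with $|\zeta_0|\le1/3$, and $\log3>1$.

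**Step 5: The walk.** Put $x_0=6\beta$ and $R=\min\{R_0,\,2\ell/(\Omega(S+1))\}$. Give each node $v$ an independent uniform angle $t_v$. Define $Y_v=x_0/|\cos t_v|$ for a leaf. For a node with left child $v_0$ and right child $v_1$, define

$$Y_v=\kappa\,\frac{Z(t_v)}{z_N}\,Y_{v_0}+Y_{v_1}.$$

Start with the coordinate of the leftmost leaf equal to $2\beta$ and all others zero. This point lies in $A_0$ by $(*)$. Visit the remaining nodes in order (left subtree, node, right subtree). At each node $v$, apply Step 4 with angle $t_v$ to the coordinates it owns.

- At a leaf, use $x=x_0$ and phase zero. The *price* of this move is $x_0$.
- At an internal node, use $x=\kappa Y_{v_0}/z_N$ and phases $\pi p/N$. The price is $\kappa Y_{v_0}\ge xN$.

The price is known before the move and is at most $Y_v$. Halt permanently before a move if its price, or the absolute value of any current coordinate, exceeds $R$. All prices and coordinates are bounded by $Y_{\rm root}$, so the walk does not halt if $Y_{\rm root}\le R$.

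We claim that a leaf $w$ has maximal level when its move is about to be made. By induction on the height of $v$, for any leaf $w'$ below $v$, the coordinates of $J(w')$ owned within the subtree of $v$ have absolute values summing to at most $Y_v$.

Now let $v$ be the lowest common ancestor of $w$ and another leaf $w'$. They use the same coordinates above $v$. If $w'$ is on the right, its remaining coordinates are still zero. If $w'$ is on the left, they contribute at most $Y_{v_0}$ to its level. In that case the coordinates of $v$ contribute at least $(Z(t_v)/z_N)Y_{v_0}\ge Y_{v_0}$ to the level of $w$, by (5). This proves the claim.

By $(*)$ and (6), $\Psi$ thus has a zero as the coordinate of $w$ ranges over $[-2\beta,2\beta]=[-x_0/3,x_0/3]$. So every leaf move earns the extra $1$ in Step 4. Inductively, (7) also shows that $\log|\Psi|$ is integrable along the walk, so $\Psi\ne0$ almost surely. Summing the conditional inequalities and using $|\Psi|\le1$ gives

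$$
0\ge-\ell-\log4+\mathbb E[\text{number of leaf moves}]-\Omega\,\mathbb E[\text{total price paid}]. \tag{8}
$$

**Step 6: The contradiction.** Let $y_0=x_0^\nu\,\mathbb E|\cos t|^{-\nu}<\infty$. By independence, subadditivity of $y\mapsto y^\nu$ and (5), a node of height $s$ has $\mathbb EY_v^\nu\le2^{s/\nu}y_0$. Choose $\beta$ so that $2^{S/\nu}y_0=R^\nu/2$. Then $x_0\le R\le1$, as required.

Markov's inequality gives $\mathbb P(Y_{\rm root}>R)\le1/2$. So the expected number of leaf moves is at least $(2^S-1)/2\ge4\ell-1/2$.

The price paid at $v$ is at most $\min(R,Y_v)\le R^{1-\nu}Y_v^\nu$. The expected total is therefore at most

$$R^{1-\nu}\sum_{s=0}^S2^{S-s}\,2^{s/\nu}y_0\le\frac{(S+1)R}2\le\frac\ell\Omega .$$

The right side of (8) is then at least $2\ell-1/2-\log4>0$, a contradiction. Hence the share exists.

Finally, $\ell\le m'$ gives $R\ge\sqrt{\ell/m'}/(C_\eta\log\ell)$, and so

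$$
\gamma=\frac{x_0}{12T}\ge\frac{R\,\ell^{-1-\eta/2}}{C_\eta\log\ell}\ge\frac{\ell^{-\eta}}{C_\eta\sqrt{m'\ell}}.\qquad∎
$$

### A.6 Proof of Theorem 3

Here $2\le K\le3(\log n)/D\le3m/D$, and we may assume $D\ge11$. Since $\rho\ge1$, we have $\Phi(s\gamma)\le s\Phi(\gamma)$ for $s\ge1$, and the reverse inequality for $s\le1$.

For the upper bound, use whichever of three learners has the best guarantee: an arbitrary hypothesis, the empirical risk minimizer on the target, or Lucky Zoo on the $n-1$ sources with $\delta=1/10$. As $n\ge e^{11}$, Theorem 2 fails with probability below $1/5$.

For the lower bound, take $\ell=\lceil C'K\log K\rceil$, and let $d=\lceil C_\eta\log\ell\rceil$ be the dimension bound from Lemma 8. Choose $C'$, depending only on $\eta$, so that $\ell\ge240\,dK$. The assumption on $D$ ensures $r=\lfloor D/(11d)\rfloor\ge1$. Then $r+Bd\le D$, $r\ge D/(22d)$ and $B\ge D/(3d)$.

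Apply Lemma 8 with $m'=\max(\ell,\lfloor40m/B\rfloor)\le C_\eta(m/D)\log K$, and write the resulting gap as $20\gamma'$. Then

$$\gamma'\ge\frac{\gamma_n}{C_\eta K^\eta\log^2K} .$$

We have $B\ell/80\ge DK\ge11+\log n$ and $B\ell/80\ge B$. Hence $2^Be^{-B\ell/40}\le e^{-11}/n$.

Put $\epsilon=\Phi(\gamma')/(200\sqrt d)$, and let the target be the only open index. This is allowed because $m_1\epsilon^2\le D/(40000d)\le r/800$. If $b\ge\epsilon$, declare all sources idle. Otherwise $c\gamma'^{1/\rho}\ge\Phi(\gamma')-b\ge\epsilon$, so $(\epsilon/c)^\rho\le\gamma'$, and all sources can be declared hidden. The spread condition holds since $\lambda_i=1$.

Lemma 6 gives

$$\mathcal R_D\ge\frac\epsilon4\ge\frac{\Phi(\gamma_n)}{C_\eta K^{2\eta}} .$$

Replacing $\eta$ by $\eta/2$ completes the proof. ∎

## Appendix B: Frequently asked questions

**1. Do the lower bounds hold for every class?** No. Let $H$ contain all classifiers on $D$ points, and take $b_i=0$ and $\rho_i=1$. Flip $h_i^*$ at one point and apply (1). Wherever the target prefers a label, each source must prefer the same label, by a probability mass at least $1/c$ times as large. This property survives averaging, so pooling achieves $O(c\sqrt{D/\sum_im_i})$ whatever the $\lambda_i$ are. Our lower bounds identify the best guarantee that can be stated in terms of VC-dimension.

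**2. What about relatedness between two sources?** Ramesh and Chaudhari assign an exponent to every pair of tasks, but only the exponents toward the target enter their bound or its proof. We likewise leave the other pairs unrestricted.
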